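# Exact-OCD: Asynchronous Online Change Detection with Finite Termination and Optimal Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust online change detection (OCD) solves one constrained quadratic program per observation, using data held by workers that answer at different speeds. The Triadic-OCD algorithm of Huang, Yang, Zhu and Chen reaches an $\epsilon$-optimal point of a cutting-plane approximation of this program in $O(\epsilon^{-2})$ iterations, under assumptions on its own trajectory. This paper removes both the assumptions and the dependence on $\epsilon$. Suppose that worker $l$ has delay at most $\tau_l$, holds $M_l$ measurements, and enters the constraints through $d_l$ linear forms. We give an algorithm that returns an exact solution after $O(\sum_l\tau_ld_l\log(3M_l))$ iterations, with messages polylogarithmic in $M_l$ and no dependence on conditioning. The bound extends to the robust program itself for interval, ball and D-norm uncertainty. Messages of $B$ bits save a further factor $\log B$, and a lower bound shows that this trade-off is optimal in a polynomial range of $B$.

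## 1. Introduction

An online change detector must update its test statistic whenever an observation arrives. If the system matrix is uncertain, this update is a robust optimization problem. If the measurements are also geographically dispersed, the detector waits for every exchange between the workers and the master, so the number of iterations matters.

Huang et al. (2024) formulated this problem and proposed the asynchronous algorithm Triadic-OCD. Their main theorem gives iteration complexity $O(\epsilon^{-2})$, and it leaves three issues open. It assumes that the iterates are bounded and that the master's steps stay bounded away from zero. It concerns a polyhedron frozen after finitely many cuts, whose optimal value need not be the robust statistic. Finally, it does not say how many iterations are necessary. Our contributions are the following.

- **Finite Termination:** Exact-OCD finds a point at which the Lagrangian gradient is zero. The number of iterations is linear in the local dimensions and logarithmic in the numbers of measurements. Each worker's delay multiplies only its own term. The only assumption on the instance is feasibility.
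- **Exact Robustness:** The same method computes the robust statistic itself, for a class of uncertainty sets containing the three used in the experiments of Huang et al.
- **Optimal Iteration Complexity:** A lower bound for randomized algorithms matches the upper bound in the delays, the local dimension, the number of measurements and the message length.

Exact-OCD is a new algorithm, and its iterations are more expensive than gradient steps. Section 6 states this cost.

## 2. Related Work

Asynchronous methods for strongly convex problems with coupling constraints include dual ascent (Bianchi et al., 2021) and Dykstra splitting (Pang, 2018). Oustry and Cerulli (2023) prove an $O(1/k)$ rate for centralized cutting planes on strongly convex semi-infinite programs.

The closest high-accuracy bounds concern sums of convex functions of $d_l$ variables each. Dong et al. (2022) use $\tilde O(\sum_ld_l\log(1/\epsilon))$ subgradient calls. Ghadiri et al. (2024, Theorem 1.14) obtain total cost $\tilde O(\sum_l\tau_ld_l\log(1/\epsilon))$ when a call to function $l$ costs $\tau_l$. They also give a distributed interior-point method for linear programs. These methods run in polynomial time and may be preferable at moderate accuracy. However, their bounds diverge as $\epsilon\to0$ and depend on the scale of the instance. Ours does neither.

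Among exact methods, Megiddo and Tamir (1993) solve separable quadratic programs with a fixed number of coupling constraints in sequential linear time. Assadi et al. (2019) adapt the reweighting algorithm of Clarkson (1995) to distributed LP-type problems. For $n$ constraints and combinatorial dimension $\nu$, they use $O(\nu r)$ rounds with communication proportional to $n^{1/r}$. In our problem every clipped coordinate can be a binding constraint, so $\nu$ can be as large as the number of measurements. Even for a linear objective, applying their bound to the Dantzig–Wolfe columns gives a quadratic dependence on the local dimension.

We use Clarkson's reweighting with the large multiplier of Assadi et al. Our master problem is that of simplicial decomposition (Dantzig and Wolfe, 1960; von Hohenbalken, 1977). We also use the piecewise affine structure of parametric quadratic programs (Bemporad et al., 2002). The new step is to reweight small convex sets of local solutions, designed so that a single set per worker certifies the optimum.

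The lower bound uses pointer chasing in the manner of Nisan and Wigderson (1993). Encoding a pointer tree in two sorted lists follows Chakrabarti et al. (2008) and the planar lower bound of Assadi et al. We chain such lists through the system matrix and account for unequal delays.

## 3. Problem Statement

The observations are $y^{(t)}=H\theta^{(t)}+n^{(t)}\in\mathbb R^M$, and an attack vector is added from some unknown time on. Column $i$ of $H$ is only known to lie in a set $\mathcal U_i$. The detector of Huang et al. raises an alarm when $V_t=\max\{V_{t-1},0\}+v_t/(2\sigma_n^2)$ crosses a threshold. We study the computation of $v=v_t$ and omit $t$.

The coordinates are partitioned into $L$ blocks, and a subscript $l$ denotes block $l$ of a vector. Worker $l$ holds $y_l\in\mathbb R^{M_l}$. All other data are public. With $\phi_l(\mu)=2y_l^\top\mu-\|\mu\|^2$ and $\rho>0$, the robust problem is

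$$
v=\max\Big\{\sum_l\phi_l(x_l):\ \|x\|_\infty\le\rho,\ \ |h^\top x|\le\delta_i\ \text{ for all }h\in\mathcal U_i,\ i\le N\Big\}.\tag{RP}
$$

Triadic-OCD generates cuts for $K_1$ iterations and then keeps them fixed. Its complexity theorem concerns the resulting problem

$$
v=\max\Big\{\sum_l\phi_l(x_l):\ \|x\|_\infty\le\rho,\ \ b_s^\top x+\kappa_s\le0,\ s\le P\Big\}.\tag{CP}
$$

In each iteration, the active workers deliver messages, and the master computes and replies to them. A message depends only on the worker's data and on replies received at its earlier activations. Worker $l$ is active at least once in every $\tau_l$ consecutive iterations, and the schedule is otherwise arbitrary. The bounds $\tau_l$ are known. Put

$$
\tau=\max_l\tau_l,\qquad T=\sum_l\tau_l .
$$

If messages may contain $M_l$ numbers, the master can simply collect $y$ in $\tau$ iterations. The messages of Triadic-OCD are this long, and two successive ones reveal $y_l$ to the master. We therefore seek a guarantee with messages that are polylogarithmic in $M_l$.

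## 4. Nested Optimization

This section puts both problems in the form

$$
v=\max\Big\{\sum_l\phi_l(\mu_l):\ \xi_l\in\Omega_l,\ \ (J_1\xi_1,\dots,J_L\xi_L)\in\mathcal C\Big\}.\tag{1}
$$

The local variable $\xi_l$ contains $\mu_l=x_l$. The sets $\Omega_l$ and $\mathcal C$ are closed and convex, and the matrix $J_l$ has $O(d_l)$ rows. We call $d_l$ the *local dimension* and take $1\le d_l\le M_l$ throughout.

**The cutting-plane problem.** Let $A_l\in\mathbb R^{M_l\times d_l}$ be a matrix whose range contains block $l$ of every $b_s$. One can always take $d_l\le P$. The cuts depend on $x_l$ only through $A_l^\top x_l$. Hence (1) holds with $\xi_l=\mu_l$, $\Omega_l=[-\rho,\rho]^{M_l}$, $J_l=A_l^\top$ and a polyhedron $\mathcal C$.

**The robust problem.** Let $\delta_i>0$ and

$$
\mathcal U_i=\mathcal V_i+\{(\varrho_{il}u_l)_{l\le L}:\|u\|_2\le1\}+\{w_i\circ u:\|u\|_\infty\le1,\ \|u\|_1\le\Gamma_i\}.\tag{2}
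$$

Here $\mathcal V_i$ is any nonempty compact set, and $\varrho_{il},w_i,\Gamma_i\ge0$. The second summand is an ellipsoid that is isotropic within each block. The third is a D-norm set, which is a product of intervals when $\Gamma_i\ge M$.

Let $I_l$ be the set of $i$ for which $w_i$ is nonzero on block $l$. We require that $d_l\ge|I_l|$ and that the range of $A_l\in\mathbb R^{M_l\times d_l}$ contain block $l$ of every vector in $\bigcup_i\mathcal V_i$. In the three examples of Huang et al., each $\mathcal V_i$ is a single nominal column. Then $d_l$ can be taken to be the number of state variables involved in block $l$.

The support function of the D-norm set is $\min_{t\ge0}\{\Gamma_it+\sum_j(w_{ij}|x_j|-t)^+\}$ (Bertsimas and Sim, 2004). Accordingly, let $\Omega_l$ consist of the tuples $\xi_l=(\mu_l,t_l,e_l,s_l)$ with

$$
\|\mu_l\|_\infty\le\rho,\qquad s_l\ge\|\mu_l\|,\qquad t_{il}\ge0,\qquad e_{il}\ge\sum_{j\in\text{block }l}(w_{ij}|\mu_j|-t_{il})^+\quad(i\in I_l).
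$$

Put $J_l\xi_l=(A_l^\top\mu_l,t_l,e_l,s_l)$, and define $\mathcal C$ by

$$
\max_{h\in\mathcal V_i}|h^\top\mu|+\Big(\sum_l\varrho_{il}^2s_l^2\Big)^{1/2}+\Gamma_i\max_{l:\,i\in I_l}t_{il}+\sum_{l:\,i\in I_l}e_{il}\le\delta_i\qquad(i\le N).
$$

An empty maximum is zero. The first term is a finite convex function of $(A_l^\top\mu_l)_l$. These constraints imply those of (RP). Conversely, a feasible point of (RP) lifts by setting every $t_{il}$ to the minimizing $t$ and making $e_l,s_l$ tight. Note that $0\in\operatorname{int}\mathcal C$.

**Prices.** For $Y=(Y_1,\dots,Y_L)$ with $Y_l\subseteq\Omega_l$, the *restricted problem* is (1) with $Y_l$ in place of $\Omega_l$. Its dual function is

$$
\Psi^Y(z)=\sum_lF_l(Y_l,z_l)+2\sup_{c\in\mathcal C}z^\top c,\qquad F_l(Y_l,z_l)=\sup_{\xi_l\in Y_l}\{\phi_l(\mu_l)-2z_l^\top J_l\xi_l\}.
$$

## 5. Asynchronous Distributed Method

For (CP), the *hull* of a finite set $S\subset\Omega_l$ is $\langle S\rangle=\operatorname{conv}S$. For (RP), $S$ consists of triples $(\mu,t,e)$ satisfying the constraints of $\Omega_l$, and

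$$
\langle S\rangle=\{(\mu,t,e,s):(\mu,t,e)\in\operatorname{conv}S,\ \|\mu\|\le s\le\rho\sqrt{M_l}\}.
$$

From its own data, worker $l$ builds a family $\mathcal S_l$ of $(3M_l)^{O(d_l)}$ such sets, each with $O(d_l)$ points. We call them *charts*. Appendices A and B construct them so that the hull of some chart contains the worker's part of an optimum, whatever the other workers have observed.

The worker keeps positive weights on its charts. An *$\eta$-net* is a subfamily that meets every set

$$
R(z,\theta)=\{S\in\mathcal S_l:F_l(\langle S\rangle,z)>\theta\}
$$

carrying more than an $\eta$ fraction of the total weight. The *bundle* of a net is the hull of the origin together with all points of the charts in the net.

To deliver a bundle, the worker puts the $\mu$-parts of these points in the columns of a matrix $U$. It sends $U^\top U$, $U^\top y_l$, $A_l^\top U$ and any $(t,e)$-parts. From these the master can evaluate $\phi_l$, $\|\mu_l\|$ and $J_l\xi_l$ on the bundle in terms of convex coefficients.

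A chart $S$ *violates* a bundle $Y_l$ at price $z$ if $F_l(\langle S\rangle,z)>F_l(Y_l,z)$.

> **Algorithm 1: Exact-OCD**
>
> **Input:** an integer $\omega\ge3$. Set $\eta=1/(2T\omega^2)$ and $K_0=\lfloor2\sum_l\tau_l\log_\omega|\mathcal S_l|\rfloor+1$.
>
> **Worker $l$**
> 1. Initialize the weight functions $W_1=W_2\equiv1$. Include $|\mathcal S_l|$ and $\underline v_l=\min_{\|\mu\|_\infty\le\rho}\phi_l(\mu)$ in the first message.
> 2. At activation $i$, deliver the bundle $Y_l^{(i)}$ of a smallest $\eta$-net for $W_i$.
> 3. At activation $i+1$, receive the prices $z_l^k$ that were computed using $Y_l^{(i)}$. Obtain $W_{i+2}$ from $W_{i+1}$ by multiplying by $\omega$ the weight of each chart that violates $Y_l^{(i)}$ at one or more of these prices.
>
> **Master**
> 1. Start at the first iteration by which every worker has delivered a bundle. Perform step 2 in $K_0$ consecutive iterations.
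> 2. Let $Y^k$ consist of the latest bundles. If the restricted problem is feasible, record a solution, its value $v^k$, and the least-norm minimizer $z^k$ of $\Psi^{Y^k}$. Otherwise set $v^k=-\infty$ and choose $z^k$ with $\Psi^{Y^k}(z^k)<\sum_l\underline v_l$.
> 3. Select an iteration with the largest $v^k$, breaking ties by the largest $\|z^k\|$. At each worker's next activation, send it the selected index, its convex coefficients and its price.

## 6. Theoretical Analysis

**Theorem 6.1 (Exact robustness).** *Consider (RP) with $\delta_i>0$ and uncertainty sets of the form (2). For every $y$ and every schedule, Algorithm 1 returns $v$ and the maximizer within*

$$
2\tau+O\Big(\sum_l\tau_ld_l\frac{\log(3M_l)}{\log\omega}\Big)
$$

*iterations. Each message to or from worker $l$ contains $O(T^2\omega^4d_l^8\log^2(3M_l))$ numbers. The implied constants are absolute.*

The proof is in Appendix B. In particular, the distributed detector stops at the same observation as the centralized detector based on (RP).

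For (CP), Huang et al. use the Lagrangian

$$
\begin{aligned}
L_p=\sum_l\Big[&-\phi_l(\mu_l)+\lambda_l^\top(-\mu_l-\rho\mathbf 1+r_l\circ r_l)+\alpha_l^\top(\mu_l-\rho\mathbf 1+p_l\circ p_l)\\
&+\beta_l^\top(\mu_l-x_l)\Big]+\sum_s\gamma_s(b_s^\top x+\kappa_s+q_s^2).
\end{aligned}
$$

**Definition 6.2.** A tuple $(\mu,r,p,q,x,\lambda,\alpha,\beta,\gamma)$ is *$\epsilon$-optimal* if $\lambda,\alpha,\gamma\ge0$ and $\|\nabla L_p\|^2\le\epsilon$. Let $K(\epsilon)$ be the number of iterations until such a tuple is available, with $q,\gamma$ at the master and block $l$ of the other variables at worker $l$.

This is their criterion, with the multiplier signs that their algorithm maintains made explicit.

**Theorem 6.3 (Iteration complexity).** *For every feasible instance of (CP), every schedule and every $\epsilon\ge0$, Algorithm 1 satisfies*

$$
K(\epsilon)\le K(0)\le2\tau+8\sum_{l=1}^L\tau_ld_l\frac{\log(3M_l)}{\log\omega}.\tag{3}
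$$

*The message bound of Theorem 6.1 holds. If the data are integers of at most $\Lambda$ bits, the messages can be written with $(T\omega P\Lambda\log(3M))^{O(1)}$ bits.*

The proof is in Appendix A. With its other constants held fixed, the bound in Theorem 6.4 of Huang et al. has order $K_1+((M+P)^2+\tau^4)/\epsilon^2$. The bound (3) is at most $O(\tau M\log(3M))=O(M^2+\tau^4)$. Thus, after the same $K_1$ iterations of cut generation, it is of no larger order at $\epsilon=1$, and it does not grow as $\epsilon$ decreases.

**Theorem 6.4 (Lower bound).** *Let $L\ge2$, and let the delays $\tau_l$ be arbitrary. Let $d\ge1$, $B\ge2$ and $m$ be integers with $B\ge Td\log_2m$ and $m\ge B^{60}$. There are a schedule and a family of instances of (CP), with $M_l=m$, $d_l\le d$, $P\le Ld$ and integer data of $O(Ld\log m)$ bits, for which the following holds.*

*Let $0\le\epsilon\le m^{-CLd}$, where $C$ is an absolute constant. Any randomized algorithm with $B$-bit worker messages that finds an $\epsilon$-optimal point with probability at least $1/2$ on each instance needs more than*

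$$
\frac1{336}\sum_l\tau_l\,d\,\frac{\log m}{\log B}
$$

*iterations.*

The proof is in Appendix C. Suppose also that $B\ge(Td\log m)^{C'}$ for a large absolute constant $C'$. Then Theorem 6.3 applies with $\omega=B^{\Theta(1)}$ to all feasible instances of the sizes in Theorem 6.4. The iteration complexity of solving this class exactly is therefore

$$
\Theta\Big(\sum_l\tau_l\,d\,\frac{\log m}{\log B}\Big).
$$

**Cost of an iteration.** The theorems count iterations and communication, and they assume that local problems are solved exactly. For (CP), the master solves convex quadratic programs of size polynomial in $P$ and the total message length. If nets are sampled as in Lemma A.2, a worker needs $(3M_l)^{O(d_l)}\operatorname{poly}(T\omega)$ arithmetic operations per activation, and (3) holds with high probability. This work is polynomial for bounded local dimension, however large $L$ and $P$ are, but it is exponential in $d_l$. The messages are shorter than the raw data only when $M_l$ is large compared with $T\omega d_l$.

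## 7. Conclusion

The optimization step of robust OCD can be completed exactly in a number of asynchronous iterations that depends on neither accuracy nor conditioning. The bound is optimal in the regime described above. Two questions remain. One is whether the same iteration bound is attainable with local work polynomial in $d_l$. The other is whether the sum over workers can be reduced when $P$ is much smaller than $\sum_ld_l$. This paper is theoretical and reports no experiments.

## References

- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019. arXiv:1903.05617.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 2002.
- D. Bertsimas, M. Sim. The price of robustness. *Operations Research*, 2004.
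- M. Bianchi, W. Ananduta, S. Grammatico. The distributed dual ascent algorithm is robust to asynchrony. arXiv:2105.01372, 2021.
- A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- G. Dantzig, P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 1960.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024. arXiv:2403.19146.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
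- Y. Huang, K. Yang, Z. Zhu, L. Chen. Triadic-OCD: Asynchronous online change detection with provable robustness, optimality, and convergence. ICML, 2024. arXiv:2405.02372.
- M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- N. Megiddo, A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 1993.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 1993.
- A. Oustry, M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. arXiv:2307.14181, 2023.
- C. H. J. Pang. Linear and sublinear convergence rates for a subdifferentiable distributed deterministic asynchronous Dykstra's algorithm. arXiv:1807.00110, 2018.
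- B. von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. *Mathematical Programming*, 1977.

## Appendix A. Complete Proof of Theorem 6.3

We first prove four lemmas that apply to both problems. We then construct the charts for (CP) and prove the theorem.

**Lemma A.1 (Duality).** *Let the sets $Y_l\subseteq\Omega_l$ be nonempty, closed and convex.*

*(a) If $\xi$ is feasible for the restricted problem, then $\Psi^Y(z)\ge\sum_l\phi_l(\mu_l)$. Equality holds exactly when each $\xi_l$ attains $F_l(Y_l,z_l)$ and $z$ lies in the normal cone of $\mathcal C$ at $J\xi=(J_l\xi_l)_l$.*

*(b) Suppose that the restricted problem is feasible and all its sets are polyhedra, or that $0\in\operatorname{int}\mathcal C$ and $0\in Y_l$ for all $l$. Then $\Psi^Y$ attains its minimum, which equals the restricted optimal value.*

*(c) If the $Y_l$ are compact and the restricted problem is infeasible, then $\inf\Psi^Y=-\infty$.*

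*Proof.* For (a), evaluate the suprema at $\xi_l$ and at $J\xi$.

The polyhedral case of (b) is the multiplier theorem for convex quadratic programs. In the other case, the function $u\mapsto\sup\{\sum_l\phi_l(\mu_l):\xi_l\in Y_l,\ J\xi+u\in\mathcal C\}$ is concave and finite near $0$. It has a supergradient $-2z$ at $0$, and the supergradient inequality says that $\Psi^Y(z)$ is at most the restricted value.

For (c), strictly separate the compact set $\prod_lJ_lY_l$ from $\mathcal C$, and scale the separating vector. ∎

Hence the master's step 2 is well defined. The minimizers of $\Psi^Y$ form a closed convex set, so the least-norm minimizer is unique.

**Lemma A.2 (Nets).** *Suppose that $|\mathcal S_l|\le(3M_l)^{O(d_l)}$ and that each chart has $O(d_l)$ points. For any weights there is an $\eta$-net of $O(\eta^{-1}d_l^3\log(3M_l))$ charts. At every price, the charts that violate the bundle of an $\eta$-net carry at most an $\eta$ fraction of the weight.*

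*Proof.* We count the sets $R(z,\theta)$ in the manner of Goldberg and Jerrum (1995), using two standard facts.

1. An existential formula with $k$ quantified variables, $k'$ free variables and $n$ polynomials of degree at most two is equivalent to a Boolean combination of sign conditions on $(2n)^{O(kk')}$ polynomials of degree $2^{O(k)}$ (Basu et al., 2006, Theorem 14.16).
2. Any $n$ polynomials of degree at most $\Delta\ge1$ in $k'$ variables have at most $(50\Delta n)^{k'}$ sign patterns (Matoušek, 2002, Theorem 6.2.1).

Write $d=d_l$. The condition $F_l(\langle S\rangle,z)>\theta$ is an existential formula in the convex coefficients, and also in $s$ for (RP). It has $k,k',n=O(d)$ and degree two. Apply the first fact to every chart, and the second to all the resulting polynomials. The number $n_R$ of distinct sets $R(z,\theta)$ satisfies

$$
\log n_R=O\big(d(\log|\mathcal S_l|+d^2\log(2d))\big)=O(d^3\log(3M_l)).
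$$

Draw $\lceil\eta^{-1}\ln(n_R/\zeta)\rceil$ charts independently in proportion to their weights. By a union bound, they form an $\eta$-net with probability at least $1-\zeta$. Taking $\zeta=1/2$ proves existence.

The charts that violate the bundle $Y_l$ at $z$ form the set $R(z,F_l(Y_l,z))$. This set misses the net, because $Y_l$ contains the hull of every chart in the net. Its weight fraction is therefore at most $\eta$. ∎

A bundle thus has $O(T\omega^2d_l^4\log(3M_l))$ points. Its Gram matrix dominates the message length, which gives the message bound in Theorems 6.1 and 6.3.

**Lemma A.3 (Reweighting with delays).** *Fix one chart $S_l^*\in\mathcal S_l$ for each $l$. Among the $K_0$ pricing iterations there is a $k$ such that*

$$
F_l(\langle S_l^*\rangle,z_l^k)\le F_l(Y_l^k,z_l^k)\qquad\text{for all }l.\tag{4}
$$

*If $Y^*=(\langle S_l^*\rangle)_l$ contains an optimal solution of (1), then $v^k=\Psi^{Y^*}(z^k)=v$ for this $k$.*

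*Proof.* Fix a worker $l$. Let $n_i\le\tau_l$ be the number of prices computed using its $i$th bundle, so that $\sum_in_i=K_0$. Let $V_i$ be the set of charts that violate this bundle at one or more of those prices. For the analysis, continue the weight updates until every $V_i$ has been processed. Write $|W|$ for total weight.

Lemma A.2 gives $W_i(V_i)\le n_i\eta|W_i|$. Since $W_i\le W_{i+1}\le\omega W_i$ pointwise,

$$
|W_{i+2}|\le|W_{i+1}|+\omega W_{i+1}(V_i)\le(1+\omega^2\eta n_i)|W_{i+1}|\le e^{n_i/(2T)}|W_{i+1}|.
$$

Let $c_l$ be the number of indices $i$ with $S_l^*\in V_i$. The final weight of $S_l^*$ is $\omega^{c_l}$, so $\omega^{c_l}\le|\mathcal S_l|e^{K_0/(2T)}$.

Inequality (4) fails for worker $l$ in at most $\tau_lc_l$ iterations. Using $\ln\omega>1$ and the choice of $K_0$,

$$
\sum_l\tau_lc_l\le\sum_l\tau_l\log_\omega|\mathcal S_l|+\frac{K_0}{2\ln\omega}<K_0 .
$$

Hence (4) holds at some $k$.

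If $Y^*$ contains an optimum, Lemma A.1(a) and (4) give $v\le\Psi^{Y^*}(z^k)\le\Psi^{Y^k}(z^k)$. Because $v\ge\sum_l\underline v_l$, the restricted problem at iteration $k$ was feasible. Therefore $\Psi^{Y^k}(z^k)=v^k\le v$, and equality holds throughout. ∎

**Lemma A.4 (Covering).** *Let $Q$ be a nonempty polyhedron of dimension at most $d$ with at most $n$ facets, where $n\ge1$. Let $\psi$ be an affine map that is bounded on $Q$. Then $\psi(Q)$ is covered by at most $n^d$ convex hulls, each of at most $d+1$ points of $\psi(Q)$.*

*Proof.* Use induction on the dimension, and fix $q_0\in Q$. If $Q$ has no facets, it is an affine space and $\psi$ is constant on it.

Otherwise, take $q\in Q\setminus\{q_0\}$ and consider the ray from $q_0$ through $q$. If it stays in $Q$, boundedness gives $\psi(q)=\psi(q_0)$. If it leaves $Q$, then $q$ lies between $q_0$ and a point of a facet. Each facet has at most $n$ facets of its own. Apply the induction hypothesis to the facets, and add $\psi(q_0)$ to every resulting set. ∎

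**The charts for (CP).** Write $m=M_l$ and $d=d_l$. Let $\operatorname{clip}$ denote projection onto the box. At price $z$, the unique maximizer in $F_l(\Omega_l,z)$ is

$$
\psi_l(z)=\operatorname{clip}(y_l-A_lz).
$$

This map is bounded. It is affine on each closed full-dimensional cell of the arrangement of the at most $2m$ hyperplanes $(y_l-A_lz)_j=\pm\rho$. There are at most $(2m+1)^d$ such cells. By Lemma A.4, the image of $\psi_l$ is covered by the convex hulls of at most $(2m+1)^d(2m)^d$ *base sets*, each with at most $d+1$ points.

A chart is a base set together with at most $d$ extra points. Each extra point is obtained from a point of the base set by resetting one coordinate to $\rho$ or $-\rho$. Let $\mathcal S_l$ contain all such charts. Since $d\le m$,

$$
|\mathcal S_l|\le\big[(2m+1)\cdot2m\cdot(2m(d+1)+1)\big]^d\le(3m)^{4d}.\tag{5}
$$

The extra points allow us to recover the multipliers even on degenerate instances.

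**Lemma A.5 (One chart per worker suffices).** *Let $\mu^*$ solve (CP), and let $z^*$ be the least-norm minimizer of $\Psi^\Omega$. There are charts $S_l^*$ such that $Y^*=(\langle S_l^*\rangle)_l$ contains $\mu^*$, and such that $\Psi^{Y^*}(z)=v$ implies $\|z\|\ge\|z^*\|$.*

*Proof.* Let $\mathcal N$ be the normal cone of $\mathcal C$ at $(A_l^\top\mu_l^*)_l$. By Lemma A.1, the minimizers of $\Psi^\Omega$ form the set $\mathcal N\cap\prod_lQ_l$. Here $Q_l\subseteq\mathbb R^{d_l}$ is defined by the first-order conditions

$$
\varsigma\,(y_l-A_lz_l-\mu_l^*)_j\le0\quad\text{for all }j\text{ and }\varsigma\in\{\pm1\}\text{ with }\varsigma\mu^*_{lj}<\rho.\tag{6}
$$

The convex set $E=\{z\in\mathcal N:\|z\|<\|z^*\|\}$ misses $\prod_lQ_l$. We now enlarge the factors one at a time, preserving this property.

To treat factor $l$, intersect $E$ with the current constraints on all other blocks, and project onto block $l$. The result is a convex set $E_l\subseteq\mathbb R^{d_l}$ disjoint from $Q_l$. By Helly's theorem, some subfamily of at most $d_l+1$ sets, chosen from $E_l$ and the sets (6), has empty intersection. It includes $E_l$, because $Q_l\ne\emptyset$. Replace $Q_l$ by the set $Q_l'$ defined by the at most $d_l$ selected inequalities. After all $L$ steps, $E$ misses $\prod_lQ_l'$.

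Since $\mu_l^*=\psi_l(z_l^*)$, it is a convex combination of the points of a base set. For each selected pair $(j,\varsigma)$, some point $u$ with positive coefficient has $\varsigma u_j<\rho$. Add the point obtained from $u$ by resetting coordinate $j$ to $\varsigma\rho$. This defines a chart $S_l^*$. Its hull contains a nontrivial segment from $\mu_l^*$ in each selected signed coordinate direction.

Suppose that $\Psi^{Y^*}(z)=v$. By Lemma A.1(a), $z\in\mathcal N$ and $\mu_l^*$ attains $F_l(\langle S_l^*\rangle,z_l)$. Differentiating along the segments gives $z_l\in Q_l'$ for every $l$. Hence $z\notin E$, so $\|z\|\ge\|z^*\|$. ∎

**Proof of Theorem 6.3.** By Lemmas A.3 and A.5, some pricing iteration has $v^k=v$ and $\|z^k\|\ge\|z^*\|$.

At any iteration with $v^k=v$, we have $v\le\Psi^{Y^k}(z^*)\le\Psi^\Omega(z^*)=v$. Thus $z^*$ minimizes $\Psi^{Y^k}$. It follows that $\|z^k\|\le\|z^*\|$, with equality only if $z^k=z^*$. The master therefore selects the price $z^*$. By strict concavity, the selected restricted solution is $\mu^*$.

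Worker $l$ computes $u_l=y_l-A_lz_l^*$ and sets

$$
x_l=\mu_l=\operatorname{clip}(u_l),\qquad\alpha_l=2(u_l-\mu_l)^+,\qquad\lambda_l=2(\mu_l-u_l)^+,\qquad\beta_l=2A_lz_l^* .
$$

The cone $\mathcal N$ is generated by the normals of the active cuts. So the master can find $\gamma\ge0$, supported on those cuts, with $\sum_s\gamma_sb_s=\beta$. Let $r,p,q$ be the square roots of the corresponding slacks.

The derivatives of $L_p$ in the multipliers vanish by feasibility. Those in $r,p,q$ vanish by complementary slackness. The remaining ones are

$$
\nabla_\mu L_p=2(\mu-y)-\lambda+\alpha+\beta=0,\qquad\nabla_xL_p=-\beta+\sum_s\gamma_sb_s=0 .
$$

Pricing starts by iteration $\tau$ and ends by iteration $\tau+K_0-1$. The announcement takes at most $\tau$ further iterations. Together with (5), this proves (3).

For integer data, take the columns of $A_l$ from the blocks of the $b_s$. In Lemma A.4, take each $q_0$ to be a basic solution of the face in question. By Cramer's rule, each chart point has a common denominator and numerators of $\operatorname{poly}(d_l,\Lambda)$ bits. The worker messages then have the claimed length.

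Solvable rational convex quadratic programs have solutions of polynomial size (Kozlov et al., 1980). This applies to the restricted problem. It also applies to the least-norm price, because the conditions of Lemma A.1(a) are linear in $z$ and the multipliers of the cuts. In the infeasible case, use a sufficiently large multiple of a basic Farkas certificate. The charts never change, so bit lengths do not accumulate over iterations. ∎

## Appendix B. Proof of Theorem 6.1

It suffices to construct $(3M_l)^{O(d_l)}$ charts of $O(d_l)$ points each, such that one hull per worker contains its part of an optimum. Lemma A.3 then yields an iteration with $v^k=v$. Every restricted solution is feasible, so the selected one is optimal. The iteration and message counts follow as in Appendix A.

**Construction.** Fix a worker and omit the index $l$, so that $M$ now denotes its block size. Put $\bar t=\rho\max_{i,j}w_{ij}$, with the maximum taken over all blocks. Consider parameters $(\vartheta,z,\gamma,t)$ with $\vartheta\in\mathbb R$, $z\in\mathbb R^d$, $\gamma\in\mathbb R_+^I$ and $t\in[0,\bar t]^I$. There are at most $3d+1$ of them. Define

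$$
\mu_j=\arg\min_{|a|\le\rho}\Big\{a^2-2(\vartheta y-Az)_j\,a+2\sum_{i\in I}\gamma_i(w_{ij}|a|-t_i)^+\Big\},\qquad e_i=\sum_j(w_{ij}|\mu_j|-t_i)^+ .\tag{7}
$$

The map $\psi(\vartheta,z,\gamma,t)=(\mu,t,e)$ is bounded. We show that it has few affine pieces.

The breakpoints for coordinate $j$ are $\pm\rho$ and the numbers $\pm t_i/w_{ij}$ with $w_{ij}>0$. First fix their order, including ties, for every $j$. This amounts to fixing the signs of $O(Md^2)$ affine functions of the parameters. On each resulting cell, the one-sided derivatives of the objectives in (7) at the breakpoints are $O(Md)$ affine functions. Fix their signs as well.

On each final cell, $\mu_j$ is either a specified breakpoint or the zero of the derivative between two specified consecutive breakpoints. In both cases $\mu_j$ and every $(w_{ij}|\mu_j|-t_i)^+$ are affine in the parameters. By the sign-pattern bound used in Lemma A.2, there are $(3M)^{O(d)}$ cells. The closure of each is a polyhedron with $(3M)^{O(1)}$ facets.

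Extend $\psi$ affinely from each cell to its closure. The extension is bounded, and its values satisfy the closed constraints of $\Omega$. Apply Lemma A.4 to every closure. The resulting sets, together with $\{0\}$, are the charts. There are $(3M)^{O(d)}$ of them, each with at most $3d+2$ points.

**An optimum is covered.** Lift the maximizer of (RP) as in Section 4. We may take $t^*\le\bar t$, with $e^*$ and $s^*$ tight. For each worker with $\mu^*=0$, replace $\xi^*$ by $0$. This preserves feasibility, and the chart $\{0\}$ covers that worker.

Now consider a worker with $\mu^*\ne0$. By Lemma A.1, $\xi^*$ attains $F(\Omega,\cdot)$ at some price. Let $z,\gamma,\pi$ be the components of this price attached to $A^\top\mu$, $e$ and $s$. Since $e$ and $s$ are unbounded above in $\Omega$, we have $\gamma\ge0$ and $\pi\ge0$. Holding $t=t^*$ fixed, we see that $\mu^*$ minimizes over the box the convex function

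$$
\|\mu\|^2+2\pi\|\mu\|-2(y-Az)^\top\mu+2\sum_{i,j}\gamma_i(w_{ij}|\mu_j|-t_i^*)^+ .
$$

Put $\vartheta=(1+\pi/\|\mu^*\|)^{-1}$. At $\mu^*$, the sum of the first two terms has the same gradient as $\|\mu\|^2/\vartheta$. By the first-order optimality condition, $\mu^*$ remains a minimizer after this replacement. Multiplying the objective by $\vartheta$ gives

$$
(\mu^*,t^*,e^*)=\psi(\vartheta,\vartheta z,\vartheta\gamma,t^*).
$$

Finally, $s^*=\|\mu^*\|\le\rho\sqrt M$. Hence $\xi^*$ lies in the hull of a chart. ∎

## Appendix C. Proof of Theorem 6.4

We define a pointer-chasing problem and show that it needs many iterations. We then encode it in (CP). Auxiliary notation is local to this appendix.

The hypotheses imply $B\ge120$. Put $\ell=2B^6$, let $D$ be the largest even integer with $2d\ell^{2D}\le m$, and put $n=\ell^D$. Since $2d\ell^8\le B^{60}$, we have $D\ge4$. By maximality, $m<2d\ell^{2D+4}\le\ell^{4D}\le B^{28D}$. Thus

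$$
\frac{\log m}{28\log B}<D\le\log_2m.\tag{8}
$$

Pair the workers, omitting one with the smallest delay if $L$ is odd. The larger delays of the pairs sum to at least $T/3$. There are $g=d\lfloor L/2\rfloor$ *stages*, and each pair is assigned $d$ consecutive stages.

For each stage $i$ and level $s\le D$, draw an independent, uniformly random table

$$
f_{i,s}:\{0,\dots,n\}\times\{0,\dots,\ell-1\}^{s-1}\to\{0,\dots,\ell-1\}.
$$

The first worker of the pair holds the tables of the odd levels, and the second holds those of the even levels.

Put $\pi_0=n/2$. Let $\pi_i\in\{0,\dots,n-1\}$ have base-$\ell$ digits $j_s=f_{i,s}(\pi_{i-1},j_1,\dots,j_{s-1})$, with $j_1$ the most significant. List all these digits in order as $e_1,\dots,e_{gD}$. The *owner* of a digit is the worker holding its table. Consecutive digits have different owners.

In the schedule, worker $l$ is active exactly at the multiples of $\tau_l$. If the master requires a minimum number of active workers, one can add always-active workers without data. This does not affect the argument.

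**Lemma C.1.** *After $K\le TdD/12$ iterations, the first worker of the last pair can guess $e_{gD}$ only with probability less than $1/2$.*

*Proof.* By averaging, we may fix the random bits of the algorithm. Order the worker messages by iteration and then by worker. Allow each message to depend on all earlier messages, which makes the replies redundant. Treat messages after iteration $K$ as empty.

Mark the first message of the owner of $e_1$. After the $\nu$th mark, mark the next message of the owner of $e_{\nu+1}$. The slower worker of a pair receives $dD/2\ge2$ marks. If its delay is $\tau'$, these marks span at least $(dD/2-1)\tau'\ge dD\tau'/4$ iterations. Summing over the pairs shows that the last mark comes after iteration $TdD/12$.

Let $Z_\nu$ consist of $e_1,\dots,e_{\nu-1}$ and all messages before the $\nu$th mark. Each component imposes a condition on the tables of a single worker, given the other components. Hence the workers' inputs are independent conditionally on $Z_\nu$. Since $K$, $L$ and $gD$ are at most $B$, the entropy of $Z_\nu$ is at most $B^3+B\log_2\ell\le2B^3$ bits.

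Let $\Delta_\nu$ be the expected total variation distance between the law of $e_\nu$ given $Z_\nu$ and the uniform law. The owner of $e_1$ has not spoken before the first mark, so $\Delta_1=0$.

Given $Z_\nu$, the $\ell$ possible values of $e_\nu$ point to distinct entries $X_0,\dots,X_{\ell-1}$ of the next table, and $e_{\nu+1}=X_{e_\nu}$. Let $\Delta(Z_\nu,e)$ be the distance from uniform of the law of $X_e$ given $Z_\nu$. The information added in passing to $Z_{\nu+1}$ is a function of $Z_\nu$ and the inputs of workers other than the owner of $e_{\nu+1}$. By conditional independence, it does not change the law of that owner's tables. Therefore

$$
\Delta_{\nu+1}=\mathbb E\,\Delta(Z_\nu,e_\nu)\le\Delta_\nu+\mathbb E\,\frac1\ell\sum_e\Delta(Z_\nu,e).
$$

The entries of a table are independent and uniform a priori. So the conditional relative entropies of the $X_e$ with respect to the uniform law sum to at most that of the whole table. The expectation of the latter is the mutual information between the table and $Z_\nu$, which is at most $2B^3$. The inequalities of Pinsker and Jensen give

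$$
\Delta_{\nu+1}\le\Delta_\nu+\sqrt{B^3/\ell}\le\Delta_\nu+B^{-3/2}.
$$

Hence $\Delta_{gD}\le B^{-1/2}$. The variable $Z_{gD}$ contains the entire transcript, and the guessing worker does not own $e_{gD}$. By conditional independence, its success probability is at most $1/\ell+B^{-1/2}<1/2$. ∎

**The instances.** Let $\rho=1$. For each of its $d$ stages, a worker has a group of $n(n+1)$ coordinates, indexed by $(\pi,j)$ with $0\le\pi\le n$ and $0\le j<n$. These fit because $dn(n+1)\le m$. The unused coordinates have $y=0$ and appear in no cut.

Let $\sigma_i$ and $\sigma_i'$ be the sums of $x$ over the stage-$i$ groups of the first and second worker. Put $\sigma_0=\sigma_0'=0$. The constraints are

$$
\sigma_i+\sigma_i'-n(\sigma_{i-1}-\sigma_{i-1}')=0\qquad(1\le i\le g).\tag{9}
$$

Write them as $H^\top x=0$. They amount to $2g\le Ld$ cuts and do not depend on the tables. The rows of $H$ are constant on each group, so $d_l\le d$.

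Put $R=4\ell$. For stage $i$ and an index $j$ with digits $j_1,\dots,j_D$, define

$$
\begin{aligned}
a_{\pi,j}&=\sum_{s=1}^DR^{D-s}\big(j_s-2f_{i,s}(\pi,j_1,\dots,j_{s-1})\,\mathbf 1[s\text{ odd}]\big),\\
a'_{\pi,j}&=\sum_{s=1}^DR^{D-s}\big(j_s-2f_{i,s}(\pi,j_1,\dots,j_{s-1})\,\mathbf 1[s\text{ even}]\big).
\end{aligned}
$$

The *cost* of coordinate $(\pi,j)$ is $2R^D\pi+a_{\pi,j}+1$ for the first worker and $2R^D\pi-a'_{\pi,j}$ for the second. Put $\Theta=2R^D(n+1)$ and $C_i=(4n\Theta)^{g+1-i}$. The observation on a stage-$i$ coordinate is $-C_i$ times its cost.

Each worker can compute its observations from its own tables. They are integers of magnitude $m^{O(Ld)}$.

**Lemma C.2.** *There is a $z^*$ such that $\mu^*=\operatorname{clip}(y-Hz^*)$ satisfies $H^\top\mu^*=0$ and equals $\pm1$ on every group. The first worker's stage-$i$ group contains exactly $n\pi_{i-1}+\pi_i$ entries equal to $+1$.*

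*Proof.* Fix a stage $i$. Both $a_{\pi,j}$ and $a'_{\pi,j}$ have absolute value at most $R^D/2$.

Both are also strictly increasing in $j$. Indeed, if $j<j'$ first differ at digit $s$, term $s$ increases by at least $R^{D-s}$. The later terms change in total by at most $3(\ell-1)R^{D-s}/(R-1)<R^{D-s}$.

At $(\pi,j)=(\pi_{i-1},\pi_i)$ we have $a_{\pi,j}+a'_{\pi,j}=0$. Put

$$
\theta_i=2R^D\pi_{i-1}+a_{\pi_{i-1},\pi_i}+\tfrac12,
$$

so that $|\theta_i|\le\Theta$. The coordinates with cost below $\theta_i$ are exactly the following:

- those with $\pi<\pi_{i-1}$, for both workers;
- those with $\pi=\pi_{i-1}$ and $j<\pi_i$, for the first worker;
- those with $\pi=\pi_{i-1}$ and $j\ge\pi_i$, for the second worker.

Set $z_i^*=-C_i\theta_i$, with the convention $z_{g+1}^*=0$. On a stage-$i$ coordinate, $y-Hz^*$ equals $C_i(\theta_i-\text{cost})\pm nz^*_{i+1}$. The first term has magnitude at least $C_i/2$, and the second at most $C_i/4$. Since $C_i\ge4$, the clipped value is $+1$ on the listed coordinates and $-1$ on the others. Counting gives

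$$
\sigma_i+\sigma_i'=n(4\pi_{i-1}-2n),\qquad\sigma_i-\sigma_i'=4\pi_i-2n .
$$

As $\pi_0=n/2$, all the constraints (9) hold. ∎

**Lemma C.3.** *If $C$ is a sufficiently large absolute constant and $\epsilon\le m^{-CLd}$, every $\epsilon$-optimal point satisfies $\|\mu-\mu^*\|_\infty<1$.*

*Proof.* Put $\varepsilon=\epsilon^{1/3}$, so that $\sqrt\epsilon\le\varepsilon$. Let $2z_i$ be the difference of the multipliers of the two cuts in constraint $i$. Put $u=y-Hz$ and $\mu'=\operatorname{clip}(u)$.

Adding $\nabla_\mu L_p$ and $\nabla_xL_p$ gives $\|u-\mu-(\alpha-\lambda)/2\|_\infty\le\varepsilon$. The derivatives in $\lambda$ and $\alpha$ give $|\mu_j|\le1+\varepsilon$. There are two cases.

- If $\alpha_j\le\varepsilon$, then $\mu_j'\le\max\{u_j,-1\}\le\mu_j+2\varepsilon$.
- If $\alpha_j>\varepsilon$, then $|2\alpha_jp_j|\le\sqrt\epsilon$ gives $p_j^2\le\varepsilon$. The derivative in $\alpha_j$ then gives $\mu_j\ge1-2\varepsilon$, so again $\mu_j'\le\mu_j+2\varepsilon$.

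The symmetric argument with $\lambda$ and $r$ shows that $\|\mu'-\mu\|_\infty\le2\varepsilon$.

The derivatives in $\beta$ and $\gamma$ give $\|\mu-x\|_\infty\le\varepsilon$ and $\|H^\top x\|_\infty\le\varepsilon$. Consequently $\|H^\top\mu'\|_\infty\le\chi:=4nM\varepsilon$, and $\chi\le1$ for large $C$.

Next we bound $z$. With $z_{g+1}=0$, we have $\|Hz\|_1\ge\sum_i(|z_i-nz_{i+1}|+|z_i+nz_{i+1}|)\ge2\|z\|_1$. Also $u_j\mu'_j\ge|u_j|-1$. Hence

$$
2\|z\|_1-\|y\|_1-M\le u^\top\mu'\le\|y\|_1+\chi\|z\|_1,
$$

so $\|z\|_1\le2\|y\|_1+M$. The same argument bounds $\|z^*\|_1$. Since projection is firmly nonexpansive,

$$
\|\mu'-\mu^*\|^2\le(\mu'-\mu^*)^\top H(z^*-z)\le2\chi(2\|y\|_1+M)\le m^{O(Ld)}\varepsilon .
$$

For large $C$, this and $\|\mu'-\mu\|_\infty\le2\varepsilon$ give the claim. ∎

**Proof of Theorem 6.4.** Suppose that the algorithm has found an $\epsilon$-optimal point. The first worker of the last pair counts the positive entries of $\mu$ in its stage-$g$ group. By Lemmas C.2 and C.3, the count is $n\pi_{g-1}+\pi_g$, whose residue modulo $\ell$ is $e_{gD}$. By Lemma C.1, success with probability at least $1/2$ requires more than $TdD/12$ iterations. By (8), this exceeds $Td\log m/(336\log B)$. ∎
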